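\documentclass[11pt]{article}
\usepackage[a4paper,total={6.25in,9.25in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Critical Number of Assets for Gaussian Kernel Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nondegenerate diffusion model, an option price is smooth before maturity, however rough the payoff. We ask whether the least-squares kernel solver of the pricing equation inherits this smoothing. We consider jump-diffusions with constant coefficients, collocated uniformly on a torus or on the whole space. With the space-time Gaussian kernel, the solver gains only finitely many derivatives. As the regularization vanishes, today's price converges for every square-integrable payoff if and only if there are at most six assets. The limit is four for Delta and two for Gamma. Each limit drops by one at intermediate dates. We determine the exponent of the worst-case error on every Sobolev class. On the whole space with seven assets, the price diverges for a bounded payoff with two bounded derivatives. With eleven or more assets, neither another time kernel nor a parabolic rescaling prevents divergence. An explicit nonseparable kernel does. With it, the price and all spatial Greeks converge at a power rate in every dimension.
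\end{abstract}

{\small\noindent\textbf{Keywords.} Least-squares kernel collocation, Gaussian kernel, parabolic smoothing, Greeks, orthogonal polynomials, nonseparable kernels.}

\vspace{3mm}
{\small\noindent\textbf{MSC Codes.} 65M12, 65M70, 46E22, 42C05, 91G60.}

\section{Introduction}

Let $D$ be either $\R^d$ or the torus $\T^d=(\R/2\pi\Z)^d$, and let $g\in L^2(D)$ be a payoff on $d$ assets. Its price $u$ solves
\begin{equation}\label{eq:pide}
(\partial_t+\calG)u=0\quad\text{on }(0,T)\times D,\qquad u(T,\cdot)=g,
\end{equation}
where
\[
\calG f=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+b\cdot\nabla f+\int\big(f(\cdot+z)-f\big)\,\nu(dz)-rf .
\]
We assume that $\Sigma$ is positive definite, $b\in\R^d$, $r\ge0$, and $\int\min(1,|z|)\,\nu(dz)<\infty$. This includes the Bachelier model and, in log-prices, the Black--Scholes and Merton models.

Filipovic and Tissot-Daguette \cite{FT} solve such equations in a reproducing kernel Hilbert space (RKHS) $\calH$. For uniform collocation, their population solution $h_\lambda$ minimizes
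\begin{equation}\label{eq:pop}
\Phi_\lambda(h)=\frac{w_1}{T}\int_0^T\|(\partial_t+\calG)h(t,\cdot)\|_{L^2}^2\,dt+w_2\|h(T,\cdot)-g\|_{L^2}^2+\lambda\|h\|_\calH^2 ,
\end{equation}
with $w_1,w_2,\lambda>0$. The Greeks are estimated by the derivatives of $h_\lambda$. They converge whenever $h_\lambda$ converges in $\calH$. For a Gaussian kernel, however, this requires an entire payoff.

The equation itself needs no such condition. For $t<T$, every derivative of $u$ at $(t,x)$ is a bounded functional of $g\in L^2$. It is natural to expect that a misfit of the payoff is damped in the same way, so that the computed price and Greeks converge before maturity for every payoff. We show that this depends on the number of assets.

\paragraph{Contributions.}
First, we settle the question for the space-time Gaussian kernel. The derivative $\partial_x^\beta h_\lambda(t,x)$ converges for all payoffs in the Sobolev space $H^s$ if and only if
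\[
d+2|\beta|-2s<\begin{cases}7,&t=0,\\ 6,&0<t<T.\end{cases}
\]
We also find the exact power of $\log(1/\lambda)$ that governs the worst-case error, and we show that divergence occurs for bounded, differentiable payoffs.

Second, we consider the parabolic kernel of \cite{FT}, which rescales space by the time to maturity. For diffusions on $\R^d$ with $d\ge11$, the price still diverges for some payoff. The same holds for every smooth scale function and every smooth time kernel that correlates the pricing date with maturity.

Third, we give a kernel in closed form for which the solver damps high frequencies like the heat semigroup, uniformly in $\lambda$. The price and all spatial Greeks then converge in every dimension. The error is a power of $\lambda$ instead of a power of $\log(1/\lambda)$.

\paragraph{Related literature.}
The error bounds for kernel collocation of Franke and Schaback \cite{FS} and Batlle et al.\ \cite{BCHOS} assume that the solution lies in the RKHS. The closest result without this assumption is due to Bona-Pellissier et al.\ \cite{PIKS}. They prove mean-square consistency for universal kernels, including the Gaussian, and deduce stronger convergence for elliptic problems from regularity estimates. Mean-square consistency does not decide whether a price or a Greek at a given point converges. Baxter and Brummelhuis \cite{BB} obtain sharp rates for L\'evy generators by Fourier analysis. They study the method of lines, where no kernel acts in time. See also Servais and Hainaut \cite{SH} for pricing by constrained Gaussian-process regression. We know of no earlier necessary and sufficient condition for the pointwise convergence of \eqref{eq:pop} with rough payoffs.

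For time-stepping schemes, the corresponding subject is that of nonsmooth data estimates. See Rannacher \cite{Ran}, Thom\'ee \cite{Tho}, and, for Greeks, Giles and Carter \cite{GC}. Critical dimensions are familiar from spherical partial sums of Fourier expansions \cite{AIN,Pin}. As in that theory, our threshold compares the size of a multiplier with the volume of a thin shell. The main task here is to find the size of the multiplier.

For this we expand Gaussians in weighted polynomials, as in \cite{SHS,FLF}. The asymptotics of these polynomials are classical \cite{Sze,KMVV}, and we derive the form that we need. Other drawbacks of the Gaussian kernel are discussed by Karvonen and Oates \cite{KO}. In spatial statistics, Stein \cite{Ste} observed that separable covariances are no smoother away from the origin than at it. Our nonseparable kernel follows the spectral construction of Cressie and Huang \cite{CH}; see also Gneiting \cite{Gne}.

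\paragraph{Outline.}
Section~\ref{sec:prelim} reduces \eqref{eq:pop} to scalar problems. Section~\ref{sec:gauss} treats the Gaussian kernel, and Section~\ref{sec:other} the parabolic and nonseparable kernels. Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

On $\T^d$ we use the uniform probability measure, so that \eqref{eq:pop} is an instance of the population problem in \cite{FT}. On $\R^d$ we use Lebesgue measure and allow $\Phi_\lambda$ to take the value $+\infty$. For all kernels below, $\Phi_\lambda$ is strongly convex, lower semicontinuous, and finite at $0$. It thus has a unique minimizer.

We write $g(x)=\int\widehat g(\xi)e^{i\xi\cdot x}d\xi$. Here $d\xi$ is counting measure on $\Z^d$ if $D=\T^d$, and $(2\pi)^{-d}$ times Lebesgue measure if $D=\R^d$. Set $\|g\|_{H^s}^2=\int(1+|\xi|^2)^s|\widehat g|^2d\xi$. The symbol $a$, defined by $\calG e^{i\xi\cdot x}=-a(\xi)e^{i\xi\cdot x}$, satisfies
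\begin{equation}\label{eq:symbol}
|\xi|^2\lesssim\re a(\xi)\lesssim1+|\xi|^2,\qquad|\im a(\xi)|\lesssim1+|\xi|,
\end{equation}
and $\widehat u(t,\xi)=e^{-(T-t)a(\xi)}\widehat g(\xi)$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the model, the kernel, the weights, and the fixed parameters of a statement. They never depend on $\lambda$, $\xi$, or $g$.

Let $\kappa(\xi)=(2\pi/\gamma_1)^{d/2}e^{-|\xi|^2/(2\gamma_1)}$ with $\gamma_1>0$. Consider kernels of the form
\begin{equation}\label{eq:mix}
k\big((t,x),(t',x')\big)=\int\kappa(\xi)\,k_\xi(t,t')\,e^{i\xi\cdot(x-x')}\,d\xi ,
\end{equation}
where $k_\xi$ is one of the following time kernels, with $\gamma_0,c_0,c_1>0$:
\begin{align}
k_\xi(t,t')&=e^{-\gamma_0|t-t'|^2/2},\label{eq:kG}\\
k_\xi(t,t')&=\big(1+\omega|t-t'|\big)e^{-\omega|t-t'|},\qquad\omega=\omega(\xi)=c_0+\frac{c_1|\xi|^2}{2\gamma_1}.\label{eq:kM}
\end{align}
We denote by $\|\cdot\|_\xi$ the norm of the complex RKHS of $k_\xi$ on $[0,T]$.

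\begin{lemma}\label{lem:fourier}
For these kernels, $h\mapsto(\partial_t+\calG)h(t,x)$ and $h\mapsto\partial_x^\beta h(t,x)$ are continuous on $\calH$. Moreover, $\widehat h_\lambda(t,\xi)=m_\lambda(t,\xi)\widehat g(\xi)$, where $m_\lambda(\cdot,\xi)$ minimizes
\begin{equation}\label{eq:J}
J_\xi(\varphi)=\frac{w_1}T\int_0^T|\varphi'-a(\xi)\varphi|^2dt+w_2|\varphi(T)-1|^2+\mu\|\varphi\|_\xi^2,\qquad\mu=\frac{\lambda}{\kappa(\xi)} .
\end{equation}
Uniformly in $t\in[0,T]$,
\begin{equation}\label{eq:energy}
\big|m_\lambda(t,\xi)-e^{-(T-t)a(\xi)}\big|^2\lesssim\min J_\xi\le w_2 .
\end{equation}
\end{lemma}

Our assumptions are preserved by a linear change of time and by multiplying $\Phi_\lambda$ by a constant. In Section~\ref{sec:mode} and in the proofs we therefore take $T=w_1=2$ and write $w=w_2$.

\section{The Gaussian Kernel}\label{sec:gauss}

In this section, $k$ is given by \eqref{eq:mix} and \eqref{eq:kG}. On $\R^d$ it equals $\exp\{-\frac{\gamma_0}2|t-t'|^2-\frac{\gamma_1}2|x-x'|^2\}$. On $\T^d$ it is a constant multiple of the periodization of this function.

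\subsection{The Critical Dimension}

Fix $t\in[0,T)$, $x\in D$, a multi-index $\beta$, and $s\ge0$. Define the worst-case error
\[
e_\lambda\coloneqq\sup_{\|g\|_{H^s}\le1}\big|\partial_x^\beta h_\lambda(t,x)-\partial_x^\beta u(t,x)\big|
\]
and the numbers
\[
d_*\coloneqq\begin{cases}7,&t=0,\\6,&0<t<T,\end{cases}\qquad\quad\theta\coloneqq\frac{d_*+2s-2|\beta|-d}{4}.
\]

\begin{theorem}\label{thm:main}
Write $\ell=\log(1/\lambda)$. As $\lambda\to0$,
\[
e_\lambda\lesssim\ell^{-\theta}(\log\ell)^{11}\qquad\text{and}\qquad\limsup_{\lambda\to0}\frac{e_\lambda}{\ell^{-\theta}(\log\ell)^{1/2}}>0 .
\]
Consequently, the following hold:
\begin{enumerate}
\item[(i)] If $d+2|\beta|-2s<d_*$, then $\partial_x^\beta h_\lambda(t,\cdot)\to\partial_x^\beta u(t,\cdot)$ uniformly on $D$ for every $g\in H^s$.
\item[(ii)] Otherwise, $\limsup_{\lambda\to0}|\partial_x^\beta h_\lambda(t,x)|=\infty$ for all $g$ in a dense $G_\delta$ subset of $H^s$.
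\end{enumerate}
\end{theorem}

The threshold does not depend on the maturity, the model parameters, the length scales, or the weights.

\begin{example}
The table gives the largest number of assets for which convergence holds for every square-integrable payoff.
\begin{center}
\begin{tabular}{c|ccc}
&Price&Delta&Gamma\\\hline
$t=0$&6&4&2\\
$0<t<T$&5&3&1
\end{tabular}
\end{center}
Third derivatives can diverge already for one asset.
\end{example}

Functions in $H^s$ may be unbounded, but this is not the cause of the divergence. Let $C_b^j$ be the space of functions with bounded continuous derivatives of orders $0,\dots,j$.

\begin{proposition}\label{prop:smooth}
Let $j\ge0$ be an integer. Assume either that $D=\R^d$ and $d\ge\max(7,j+5)$, or that $D=\T^d$ and $d\ge2j+11$. Then there is $g\in L^2\cap C_b^j$ with $\limsup_{\lambda\to0}|h_\lambda(0,0)|=\infty$.
\end{proposition}

On $\R^d$, six assets is therefore also the exact limit for payoffs in $L^2\cap C_b^2$.

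\subsection{The Frequency Response}\label{sec:mode}

The exact multiplier $e^{-(T-t)a(\xi)}$ is exponentially small in $|\xi|^2$. The next result shows that $m_\lambda(t,\xi)$ reaches the size $|\xi|^{-3}$ at $t=0$, and $|\xi|^{-5/2}$ at intermediate dates, up to logarithms.

\begin{proposition}\label{prop:mode}
Fix $t\in[0,T)$. Write $\alpha=\re a(\xi)$, $\Lambda=\log\alpha$, and $\mu=\lambda/\kappa(\xi)$. For all sufficiently large $|\xi|$,
\begin{align}
|m_\lambda(t,\xi)|&\lesssim\alpha^{(1-d_*)/4}\Lambda^9\qquad\text{if }\mu\ge e^{-\sqrt\alpha\Lambda^3},\label{eq:up}\\
\int_{e^{-\sqrt\alpha\Lambda^2}\le\mu\le1}|m_\lambda(t,\xi)|^2\,\frac{d\lambda}\lambda&\gtrsim\alpha^{1-d_*/2}\Lambda.\label{eq:low}
\end{align}
\end{proposition}

The mechanism is as follows. The penalty in \eqref{eq:J} acts as a sharp truncation at a polynomial degree $N$ determined by $\mu$. Resolving $e^{-(T-t)a(\xi)}$ requires a degree of about $|\xi|$. Define $\Omega\asymp\sqrt\ell$ by
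\begin{equation}\label{eq:Omega}
\mu=\frac{\lambda}{\kappa(\xi)}=\exp\Big(\frac{|\xi|^2-\Omega^2}{2\gamma_1}\Big).
\end{equation}
On a thin shell near $|\xi|=\Omega$, the available degree is too small, and a Gibbs oscillation spreads from maturity to all dates. The shell has volume about $\Omega^{d-1}$, while $|m_\lambda|^2$ is about $\Omega^{1-d_*}$ there. The date $t=0$ is better because it is an endpoint of the collocation interval. A factor $e^{N^2/(2\alpha)}$, which amplifies the oscillation at intermediate dates, cancels at that endpoint.

\begin{remark}[Scope]
On $\T^d$, with independent uniform collocation points and fixed $\lambda$, the empirical solution of \cite{FT} converges to $h_\lambda$ in $\calH$ almost surely. This follows by applying the law of large numbers to both sides of the normal equation. More collocation points therefore do not remove the divergence. On the other hand, the divergence is slow, and it concerns the worst payoff in a class. It does not conflict with the experiments in \cite{FT}.
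\end{remark}

\section{Other Kernels}\label{sec:other}

\subsection{Parabolic Rescaling}

Let $k_0\in C^2([0,T]^2)$ be a positive semidefinite kernel, and let $\varrho\in C^1([0,T])$ be positive. Consider
\begin{equation}\label{eq:warp}
k\big((t,x),(t',x')\big)=k_0(t,t')\exp\Big\{-\frac{\gamma_1}2\Big|\frac{x}{\varrho(t)}-\frac{x'}{\varrho(t')}\Big|^2\Big\}.
\end{equation}
The parabolic kernel of \cite{FT} has a Gaussian $k_0$ and $\varrho(t)=\sqrt{T-t+\varepsilon}$.

\begin{theorem}\label{thm:warp}
Let $D=\R^d$ with $d\ge11$, let $\nu=0$, and let $k$ be given by \eqref{eq:warp}. If $t\in[0,T)$ and $k_0(t,T)\ne0$, then there is $g\in L^2$ with $\limsup_{\lambda\to0}|h_\lambda(t,0)|=\infty$.
\end{theorem}

We do not claim that eleven is the smallest such dimension for the parabolic kernel.

\subsection{A Nonseparable Kernel}

In \eqref{eq:kG} and \eqref{eq:warp}, all spatial frequencies share one time kernel. In the pricing equation, the frequency $\xi$ decays on the time scale $|\xi|^{-2}$. The choice \eqref{eq:kM} builds this scale into the kernel. On $\R^d$, the integral \eqref{eq:mix} is then Gaussian and gives
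\begin{gather*}
k\big((t,x),(t',x')\big)=(\Gamma-\tau\partial_\tau\Gamma)\big(|t-t'|,x-x'\big),\\
\Gamma(\tau,x)=\frac{e^{-c_0\tau}}{(1+c_1\tau)^{d/2}}\exp\Big\{-\frac{\gamma_1|x|^2}{2(1+c_1\tau)}\Big\}.
\end{gather*}
At equal times, this is still the spatial Gaussian kernel.

\begin{theorem}\label{thm:cure}
Let $d\ge1$, and let $k$ be given by \eqref{eq:mix} and \eqref{eq:kM}. There are $c,C>0$ such that
\begin{equation}\label{eq:smoothing}
|m_\lambda(t,\xi)|\le Ce^{-c(T-t)|\xi|^2}\qquad\text{for all }\lambda>0,\ t\in[0,T],\text{ and }\xi.
\end{equation}
Moreover, for each $t<T$ there is $p>0$ such that, for every multi-index $\beta$,
\[
\sup_{x\in D}\big|\partial_x^\beta h_\lambda(t,x)-\partial_x^\beta u(t,x)\big|\lesssim\lambda^p\,\|g\|_{L^2}.
\]
\end{theorem}

The parameters $c_0,c_1,\gamma_1$ are arbitrary. They need not be matched to the model.

\section{Conclusion}\label{sec:concl}

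The Gaussian kernel solver keeps only a finite part of the smoothing of the pricing equation. This sets an exact limit on the number of assets for each Greek and each Sobolev class of payoffs. A limit persists under a parabolic rescaling of space. It disappears for a kernel whose correlation time shrinks with the spatial frequency. The exact threshold for the parabolic kernel remains open. So do variable coefficients, pure-jump models, and nonuniform collocation measures.

\appendix

\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
The real functions $h$ with $\int\|\widehat h(\cdot,\xi)\|_\xi^2\,\kappa(\xi)^{-1}d\xi<\infty$ form a Hilbert space. By Fourier inversion, \eqref{eq:mix} is its reproducing kernel, so this space is $\calH$. For both time kernels, $|\varphi(t)|\le\|\varphi\|_\xi$ and $|\varphi'(t)|\lesssim(1+|\xi|^2)\|\varphi\|_\xi$. The continuity statements follow by Cauchy--Schwarz.

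By Plancherel's identity, $\Phi_\lambda(h)$ is the integral over $\xi$ of \eqref{eq:J} at $\varphi=\widehat h(\cdot,\xi)$, with the target $1$ replaced by $\widehat g(\xi)$. The integrand is minimized by $\widehat g(\xi)m_\lambda(\cdot,\xi)$. This defines a real element of $\calH$, because $a(-\xi)=\overline{a(\xi)}$ and $\min J_\xi\le J_\xi(0)=w_2$. Finally, \eqref{eq:energy} follows from $\re a\ge0$ and
\[
\varphi(t)-e^{-(T-t)a}=(\varphi(T)-1)e^{-(T-t)a}-\int_t^Te^{-(t'-t)a}(\varphi'-a\varphi)(t')\,dt' .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:gauss}}

We use the variable $y=1-t\in[-1,1]$, so that maturity is $y=-1$. Write $\gamma=\gamma_0$ and $W(y)=e^{-\gamma y^2/2}$. The RKHS $\calH_0$ of \eqref{eq:kG} has the orthonormal basis
\[
\psi_n(y)=\gamma^{n/2}(n!)^{-1/2}\,y^nW(y),\qquad n\ge0,
\]
see \cite{SHS}. Its elements are entire, and we regard them as functions on $\R$. Translations are isometries of $\calH_0$. The functional \eqref{eq:J} becomes
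\[
Q(\varphi)+w|\varphi(-1)-1|^2,\qquad Q(\varphi)\coloneqq\|\varphi'+a\varphi\|_{L^2(-1,1)}^2+\mu\|\varphi\|_{\calH_0}^2 .
\]
Let $R(y,z)$ be the reproducing kernel of $\calH_0$ under the equivalent norm $Q^{1/2}$. The minimizer is a multiple of $R(\cdot,-1)$, and $R(y,y)\le1/\mu$. Hence
\begin{equation}\label{eq:mR}
m_\lambda(t,\xi)=\frac{wR(y,-1)}{1+wR(-1,-1)},\qquad|m_\lambda(t,\xi)|\le\frac w\mu .
\end{equation}

Let $p_n$ be the orthonormal polynomials for the weight $W^2$ on $[-1,1]$, with leading coefficients $l_n>0$. The functions $v_n=Wp_n$ form an orthonormal basis of $L^2(-1,1)$. They satisfy $v_n(-y)=(-1)^nv_n(y)$, $v_n(1)>0$, and $yv_n=b_{n+1}v_{n+1}+b_nv_{n-1}$, where $v_{-1}=0$ and $b_n=l_{n-1}/l_n\le1$ for $n\ge1$. The Christoffel--Darboux formula reads
\begin{equation}\label{eq:CD}
K_N(y,z)\coloneqq\sum_{n\le N}v_n(y)v_n(z)=b_{N+1}\frac{v_{N+1}(y)v_N(z)-v_N(y)v_{N+1}(z)}{y-z}.
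\end{equation}
For these facts, and for the standard properties of the Legendre polynomials $P_j$ used below, see \cite{Sze}. We need three lemmas. In the first, $I_0$ and $J_0$ are the Bessel functions.

\begin{lemma}\label{lem:poly}
Uniformly in $n\ge0$, the following hold:
\begin{enumerate}
\item[(i)] $l_n\asymp2^n$, $b_{n+1}\asymp1$, and $v_n(1)\asymp\sqrt{n+1}$.
\item[(ii)] For fixed $y\in(-1,1)$, we have $|v_n|\lesssim1$ and $|v_n'|\lesssim n+1$ in a neighborhood of $y$, and $|v_n(y)|+|v_{n+1}(y)|\gtrsim1$.
\item[(iii)] $|v_n(y-\tau)|\lesssim\sqrt{n+1}\,e^{n\sqrt{2\tau}}$ for $|y|\le1$ and $\tau\ge0$.
\item[(iv)] If $\tau\ge0$ and $\sigma\coloneqq n\tau+\sqrt\tau$ is sufficiently small, then
\[
v_n(1+\tau)=v_n(1)I_0(n\sqrt{2\tau})\big(1+O(\sigma)\big),\qquad v_n(1-\tau)=v_n(1)\big(J_0(n\sqrt{2\tau})+O(\sigma)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $W\asymp1$ on $[-1,1]$. The extremal characterizations of $l_n$ and $K_n(y,y)$ thus allow a comparison with the Legendre case. It gives $l_n\asymp2^n$, hence $b_{n+1}\asymp1$, as well as $K_n(1,1)\asymp(n+1)^2$ and $K_n(y,y)\asymp n+1$ for fixed $|y|<1$.

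Expand $v_n=\sum_jc_{nj}\sqrt{j+1/2}\,P_j$. For $j>n$, the integral $\int_{-1}^1Wp_nP_j$ is unchanged if a polynomial of degree less than $j-n$ is subtracted from $W$. For $j<n$, write it as $\int_{-1}^1W^{-1}P_j\,p_nW^2$ and subtract from $W^{-1}$ a polynomial of degree less than $n-j$. Since $W$ and $W^{-1}$ are entire, we obtain
\begin{equation}\label{eq:cnj}
|c_{nj}|\lesssim e^{-3|n-j|}.
\end{equation}
In particular, the expansion holds in a complex neighborhood of $[-2,2]$. The bounds for Legendre polynomials now give the upper bounds in (ii), and $|v_n|\lesssim\sqrt{n+1}$ on $[-1,1]$. Chebyshev's bound on the growth of $p_n$ outside $[-1,1]$ gives (iii), because $\operatorname{arcosh}(1+\tau)\le\sqrt{2\tau}$.

By \eqref{eq:CD}, $K_n(y,y)=b_{n+1}(v_{n+1}'v_n-v_n'v_{n+1})(y)$. This yields the lower bound in (ii). Since $P_j(1)=1$ and $P_j'(1)=j(j+1)/2$, \eqref{eq:cnj} gives $v_n'(1)=\frac12n(n+1)v_n(1)+O((n+1)^{3/2})$. Therefore
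\[
(n+1)^2\asymp K_n(1,1)\lesssim(n+1)^{3/2}\big(v_n(1)+v_{n+1}(1)\big).
\]
The recurrence at $y=1$ gives $v_{n+1}(1)\lesssim v_n(1)$. This completes (i).

For (iv), we use Laplace's formula $P_j(z)=\frac1\pi\int_0^\pi(z+\sqrt{z^2-1}\cos\phi)^jd\phi$. At $z=1+\tau$, the base equals $\exp(\sqrt{2\tau}\cos\phi+O(\tau))$. Its $j$-th power is thus
\[
\exp(n\sqrt{2\tau}\cos\phi)\,\big(1+O(\sigma e^{2|n-j|})\big).
\]
At $z=1-\tau$, the same holds with $i\sqrt{2\tau}$ in place of $\sqrt{2\tau}$. Integrate over $\phi$, sum over $j$ using \eqref{eq:cnj}, and apply (i).
\end{proof}

The second lemma shows that the basis $(v_n)$ also diagonalizes the penalty, up to constants. Set
\[
\delta_n\coloneqq(\gamma/4)^{n/2}(n!)^{-1/2},\qquad\text{so that}\qquad\delta_{n+j}\le\delta_n\delta_j .
\]
Let $\calH_{-1}$ be the space of functions $\sum c_n\psi_n$ with finite squared norm $\sum|c_n|^2/(n+1)$.

\begin{lemma}\label{lem:riesz}
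Every $f\in\calH_0$, respectively $f\in\calH_{-1}$, has an expansion $f=\sum x_nv_n$ that converges in that space, and
\[
\|f\|_{\calH_0}^2\asymp\sum_n\frac{|x_n|^2}{\delta_n^2},\qquad\|f\|_{\calH_{-1}}^2\asymp\sum_n\frac{|x_n|^2}{(n+1)\delta_n^2}.
\]
Moreover, $\|f'\|_{\calH_{-1}}\lesssim\|f\|_{\calH_0}$, and $|f(y)|\le\sqrt{1+\gamma y^2}\,\|f\|_{\calH_{-1}}$ for $y\in\R$.
\end{lemma}

\begin{proof}
The monic polynomial $\pi_n=p_n/l_n$ has symmetric zeros in $(-1,1)$. Its coefficient of $y^{n-2j}$ is therefore at most $\binom nj$ in modulus. Conversely, iterating $y\pi_n=\pi_{n+1}+b_n^2\pi_{n-1}$ shows that the coefficient of $\pi_{n-2j}$ in $y^n$ lies in $[0,\binom nj]$.

Set $\widetilde\psi_n=\gamma^{n/2}(n!)^{-1/2}\pi_nW$. The two changes of basis between $(\psi_n)$ and $(\widetilde\psi_n)$ send the index $n$ to the indices $n-2j\ge0$, with coefficients bounded by
\[
\gamma^j\binom nj\sqrt{\frac{(n-2j)!}{n!}}=\frac{\gamma^j}{j!}\Big(\prod_{i=0}^{j-1}\frac{n-i}{n-j-i}\Big)^{1/2}\le\frac{\gamma^j}{j!}\binom{2j}j^{1/2}\le\frac{(2\gamma)^j}{j!}.
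\]
The shift $n\mapsto n-2j$ has norm $1$ on $\ell^2$, and norm at most $\sqrt{2j+1}$ on $\ell^2$ with weights $1/(n+1)$. Summing over $j$, both changes of basis are bounded on both spaces. By Lemma~\ref{lem:poly}(i), $\widetilde\psi_n$ is $v_n$ times a factor comparable to $\delta_n$. This proves the first statement. The others follow from $\psi_n'=\sqrt\gamma(\sqrt n\,\psi_{n-1}-\sqrt{n+1}\,\psi_{n+1})$ and $\sum_n(n+1)\psi_n(y)^2=1+\gamma y^2$.
\end{proof}

Now let $\alpha=\re a$ be large and $\Lambda=\log\alpha$. By \eqref{eq:symbol}, $|\im a|\lesssim\sqrt\alpha$. Define
\begin{gather*}
L_n(y)\coloneqq\int_0^\infty e^{-a\tau}v_n(y-\tau)\,d\tau,\qquad R_N(y,z)\coloneqq\sum_{n\le N}L_n(y)\overline{L_n(z)},\\
E_n\coloneqq e^{n^2/(2\alpha)},\qquad n_0\coloneqq\lceil8\sqrt\alpha\Lambda^2\rceil,\qquad\eta\coloneqq\Lambda^7/\sqrt\alpha .
\end{gather*}
We call a quantity \emph{negligible} if it is $O(\alpha^{-M})$ for every $M$.

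\begin{lemma}\label{lem:laplace}
Fix $y\in(-1,1)$. Uniformly in $n\le n_0$,
\begin{equation}\label{eq:L}
\begin{gathered}
\alpha L_n(-1)=v_n(-1)E_n\big(1+O(\eta)\big),\qquad\alpha L_n(1)=v_n(1)\big(E_n^{-1}+O(\eta)\big),\\
\alpha L_n(y)=v_n(y)+O(\eta).
\end{gathered}
\end{equation}
Uniformly in $N<n_0$, we have $R_N(-1,-1)\asymp(E_{N+1}^2-1)/\alpha$ and
\begin{align*}
\alpha^2R_N(y,-1)&=E_N\big(K_N(y,-1)+O(\eta\sqrt{N+1})\big),\\
\alpha^2R_N(1,-1)&=K_N(1,-1)+O\big(\eta E_N(N+1)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\tau_0=\Lambda^5/\alpha$. For $\tau\ge\tau_0$ we have $n\sqrt{2\tau}\le\alpha\tau/2$. By Lemma~\ref{lem:poly}(iii), this range contributes $O(e^{-\Lambda^5/2})$ to $L_n$. The same is true for the two integrals
\[
\int_0^\infty e^{-\alpha\tau}I_0(n\sqrt{2\tau})\,d\tau=\frac{E_n}\alpha,\qquad\int_0^\infty e^{-\alpha\tau}J_0(n\sqrt{2\tau})\,d\tau=\frac{E_n^{-1}}\alpha ,
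\]
which are evaluated term by term. For $\tau\le\tau_0$ we have $e^{-a\tau}=e^{-\alpha\tau}(1+O(\eta))$ and $n\tau+\sqrt\tau\lesssim\eta$. Hence Lemma~\ref{lem:poly}(ii) and (iv) give \eqref{eq:L}. They also bound the integrals of the absolute values of the integrands of $L_n(-1)$, $L_n(1)$, and $L_n(y)$ by constant multiples of
\begin{equation}\label{eq:abs}
\sqrt{n+1}\,E_n/\alpha,\qquad\sqrt{n+1}/\alpha,\qquad1/\alpha .
\end{equation}
The estimate of $R_N(-1,-1)$ follows by summing $(n+1)E_n^2\asymp\alpha(E_{n+1}^2-E_n^2)$.

For $z\in\{y,1\}$, write
\[
R_N(z,-1)=\int_0^\infty\!\!\int_0^\infty e^{-a\tau-\bar a\tau'}K_N(z-\tau,-1-\tau')\,d\tau\,d\tau' .
\]
The region outside $[0,\tau_0]^2$ is negligible, since $E_n\le e^{33\Lambda^4}$. On $[0,\tau_0]^2$, the denominator in \eqref{eq:CD} is $(z+1)(1+O(\tau_0))$. Thus $R_N(z,-1)$ equals
\[
\frac{b_{N+1}}{z+1}\Big(L_{N+1}(z)\overline{L_N(-1)}-L_N(z)\overline{L_{N+1}(-1)}\Big),
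\]
up to a negligible term and $O(\tau_0)$ times the product of the two relevant bounds in \eqref{eq:abs}. Insert \eqref{eq:L} and $E_{N+1}=E_N(1+O(\eta))$, and use \eqref{eq:CD} again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
For $\mu>\alpha^2$, the bound \eqref{eq:up} follows from \eqref{eq:mR}. Let $e^{-\sqrt\alpha\Lambda^3}\le\mu\le\alpha^2$, and let $N$ be the largest integer with $\alpha^2\delta_N^2\ge\mu$. Stirling's formula gives $N\le3\sqrt\alpha\Lambda^2$, so that $N+1\le n_0/2$. Set
\[
\epsilon\coloneqq\max\Big(\frac\mu{\alpha^2\delta_N^2},\frac{\alpha^2\delta_{N+1}^2}\mu\Big),\qquad
\epsilon_n\coloneqq\begin{cases}\mu/(\alpha^2\delta_n^2),&n\le N,\\(\alpha^2+n+1)\delta_n^2/\mu,&n>N.\end{cases}
\]
Then $(N+1)^{-1/2}\lesssim\epsilon\le1$.

\emph{Step 1: the penalty acts as a truncation.} We claim that
\begin{equation}\label{eq:trunc}
|R(y,z)-R_N(y,z)|^2\lesssim S(y)S(z),\qquad S(y)\coloneqq\sum_{n\ge0}\epsilon_n|L_n(y)|^2,
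\end{equation}
for $y,z\in[-1,1]$. Let $\varphi\in\calH_0$ and write $f=\varphi'+a\varphi=\sum x_nv_n\in\calH_{-1}$. Since $\varphi$ is bounded, $\varphi(y)=\int_0^\infty e^{-a\tau}f(y-\tau)\,d\tau$. By Lemma~\ref{lem:riesz}, this integral is continuous in $f\in\calH_{-1}$, so $\varphi(y)=\sum x_nL_n(y)$. The same lemma, applied to $\varphi'$ and to $a\varphi$, gives $\sum|x_n|^2/((\alpha^2+n+1)\delta_n^2)\lesssim\|\varphi\|_{\calH_0}^2$. Hence
\[
Q(\varphi)\ge\sum_{n\le N}|x_n|^2+c\sum_{n>N}|x_n|^2/\epsilon_n .
\]
Let $F$ be a linear combination of the evaluations at $y$ and $z$, and let $F_n$ be the same combination of $L_n(y)$ and $L_n(z)$. Its squared dual norm satisfies
\[
\|F\|^2=\sup_\varphi\big\{2\re F(\varphi)-Q(\varphi)\big\}\le\sum_{n\le N}|F_n|^2+C\sum_{n>N}\epsilon_n|F_n|^2 .
\]
For the reverse bound, take $f=\sum_{n\le N}\overline{F_n}v_n$ and $\varphi=\int_0^\infty e^{-a\tau}f(\cdot-\tau)\,d\tau$. Then $\varphi'+a\varphi=f$ and $\|\varphi\|_{\calH_0}\le\|f\|_{\calH_0}/\alpha$. Therefore
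\[
\|F\|^2\ge\sum_{n\le N}|F_n|^2-C\sum_{n\le N}\epsilon_n|F_n|^2 .
\]
The Hermitian form with matrix $R-R_N$ is thus bounded in modulus by the positive form $C\sum\epsilon_n|F_n|^2$. Polarization gives \eqref{eq:trunc}.

\emph{Step 2: the size of $S$.} We have $\epsilon_n\le\epsilon\,\delta_{N-n}^2$ for $n\le N$, and $\epsilon_n\le\epsilon\,(1+(n+1)/\alpha^2)\,\delta_{n-N-1}^2$ for $n>N$.

The terms with $n>n_0$ are negligible. To see this, split the integral $L_n$ at $\tau=1$. The part $\tau\le1$ is $O(e^{2n})$ by Lemma~\ref{lem:poly}(iii). Since $n-N-1\ge n/2$, it contributes $O(e^{-n_0})$ to $S$. The part $\tau\ge1$ is the value at $v_n$ of a functional of norm $O(e^{-\alpha})$ on $\calH_{-1}$. By Lemma~\ref{lem:riesz} and duality, it contributes $O(\alpha^2e^{-2\alpha}/\mu)=O(e^{-\alpha})$.

For $n\le n_0$ we use \eqref{eq:L}. The majorants $\sqrt{n+1}\,E_n$ and $\sqrt{n+1}\,(E_n^{-1}+\eta)$ change by a factor of at most $2$ when $n$ changes by one. Since $\sum_j4^j\delta_j^2<\infty$, we obtain, for fixed $|y|<1$,
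\[
S(-1)\lesssim\frac{\epsilon(N+1)E_N^2}{\alpha^2},\qquad S(1)\lesssim\frac{\epsilon(N+1)(E_N^{-1}+\eta)^2}{\alpha^2},\qquad S(y)\lesssim\frac\epsilon{\alpha^2}.
\]
Together with \eqref{eq:trunc}, Lemma~\ref{lem:laplace}, and $N=o(\alpha)$, this gives
\begin{align}
\alpha^2R(y,-1)&=E_N\Big(K_N(y,-1)+O\big((\epsilon+\eta)\sqrt{N+1}\big)\Big),\label{eq:Rint}\\
\alpha^2R(1,-1)&=K_N(1,-1)+O\big((\epsilon+\eta E_N)(N+1)\big),\label{eq:Rend}\\
1+wR(-1,-1)&\asymp1+E_N^2/\alpha.\label{eq:Rdiag}
\end{align}
By \eqref{eq:CD} and Lemma~\ref{lem:poly},
\[
|K_N(y,-1)|\lesssim\sqrt{N+1},\qquad(-1)^NK_N(1,-1)=b_{N+1}v_N(1)v_{N+1}(1)\asymp N+1 .
\]

\emph{Step 3: upper bounds.} Insert \eqref{eq:Rint}--\eqref{eq:Rdiag} into \eqref{eq:mR}, and note that $E_N/(1+E_N^2/\alpha)\le\sqrt\alpha$. For $0<t<T$ we get $|m_\lambda|\lesssim\alpha^{-3/2}\sqrt{N+1}\lesssim\alpha^{-5/4}\Lambda$. For $t=0$ we get $|m_\lambda|\lesssim\alpha^{-2}(N+1)(1+\eta\sqrt\alpha)\lesssim\alpha^{-3/2}\Lambda^9$. This proves \eqref{eq:up}.

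\emph{Step 4: lower bounds.} For $\sqrt\alpha\lesssim N\lesssim\sqrt{\alpha\Lambda}$, consider the disjoint intervals
\[
\mathcal I_N\coloneqq\big[\alpha^2\delta_{N+1}^2N^{1/4},\ \alpha^2\delta_N^2N^{-1/4}\big]\subseteq\big[e^{-\sqrt\alpha\Lambda^2},1\big].
\]
Each has measure $\asymp\Lambda$ with respect to $d\mu/\mu=d\lambda/\lambda$. For $\mu\in\mathcal I_N$, the truncation degree is $N$, and $\epsilon\le N^{-1/4}$.

Let $t=0$. If $N\asymp\sqrt\alpha$, then $E_N\asymp1$, and \eqref{eq:Rend}--\eqref{eq:Rdiag} give
\begin{equation}\label{eq:sign}
(-1)^N\re m_\lambda(0,\xi)\gtrsim\alpha^{-3/2}\qquad\text{for }\mu\in\mathcal I_N .
\end{equation}
Summing over $\sqrt\alpha\le N\le2\sqrt\alpha$, the integral in \eqref{eq:low} is $\gtrsim\sqrt\alpha\cdot\Lambda\cdot\alpha^{-3}=\alpha^{-5/2}\Lambda$.

Let $0<t<T$. There are $\asymp\sqrt{\alpha/\Lambda}$ integers $N$ with $\alpha\Lambda\le N^2\le\alpha(\Lambda+1)$, and $E_N^2\asymp\alpha$ for each of them. We have $K_N(y,-1)-K_{N-1}(y,-1)=v_N(y)v_N(-1)$. By Lemma~\ref{lem:poly}(i)--(ii), at least one of any three consecutive $N$ therefore satisfies $|K_N(y,-1)|\gtrsim\sqrt N$. For such $N$ and $\mu\in\mathcal I_N$, \eqref{eq:Rint} and \eqref{eq:Rdiag} give $|m_\lambda|^2\gtrsim\alpha^{-3}N$. The integral in \eqref{eq:low} is thus $\gtrsim\sqrt{\alpha/\Lambda}\cdot\Lambda\cdot\alpha^{-3}\sqrt{\alpha\Lambda}=\alpha^{-2}\Lambda$.
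\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fourier}, $e_\lambda$ does not depend on $x$, and
\begin{equation}\label{eq:elambda}
e_\lambda^2=\int\frac{|\xi^\beta|^2}{(1+|\xi|^2)^s}\,\big|m_\lambda(t,\xi)-e^{-(T-t)a(\xi)}\big|^2\,d\xi .
\end{equation}
Let $\Omega\asymp\sqrt\ell$ be as in \eqref{eq:Omega}. Negligible now means $O(\Omega^{-M})$ for every $M$. We first show that the frequencies outside the shell
\[
\mathcal S\coloneqq\big\{\xi:\big||\xi|-\Omega\big|\le(\log\Omega)^{5/2}\big\}
\]
make a negligible contribution. Beyond the shell, this follows from $|m_\lambda|\le w/\mu$, \eqref{eq:Omega}, and \eqref{eq:symbol}.

For $|\xi|<\Omega-(\log\Omega)^{5/2}$, we have $\mu\le\exp(-c\,\Omega(\log\Omega)^{5/2})$. By \eqref{eq:symbol}, the function $e^{-a(y+1)}/W(y)$ is bounded on the ellipse $y=\cosh(\Omega^{-1}+i\phi)$, $\phi\in\R$, uniformly in $\xi$ and $\Omega$. Its $j$-th Chebyshev coefficient is therefore $O(e^{-j/\Omega})$. Truncate the Chebyshev series at degree $n=\lceil\Omega(\log\Omega)^{5/4}\rceil$ and multiply by $W$. The result $\varphi$ differs from $e^{-a(y+1)}$ by a negligible amount in $C^1([-1,1])$. By Lemma~\ref{lem:riesz},
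\[
\|\varphi\|_{\calH_0}^2\lesssim\max_{j\le n}\delta_j^{-2}\le\exp\big(C\,\Omega(\log\Omega)^{9/4}\big).
\]
Hence $\min J_\xi$ is negligible, uniformly in these $\xi$, and \eqref{eq:energy} applies.

The shell has measure $\lesssim\Omega^{d-1}(\log\Omega)^{5/2}$, both in $\R^d$ and in $\Z^d$. On it, $\alpha\asymp\Omega^2$ and \eqref{eq:up} applies. Thus
\[
e_\lambda^2\lesssim\Omega^{d-1}\,\Omega^{2|\beta|-2s}\,\Omega^{1-d_*}(\log\Omega)^{18+5/2}\le\Omega^{-4\theta}(\log\Omega)^{22}.
\]

For the lower bound, let $\Omega_0$ be large. Integrate \eqref{eq:elambda} against $d\lambda/\lambda$ over the range where $\Omega_0\le\Omega\le4\Omega_0$. This range has measure $\asymp\Omega_0^2$. For each $\xi$ with $2\Omega_0\le|\xi|\le3\Omega_0$, it contains the range of integration in \eqref{eq:low}, and the exact multiplier is negligible. The integral of $|\xi^\beta|^2$ over these $\xi$ is $\asymp\Omega_0^{d+2|\beta|}$. By Fubini's theorem, some $\lambda$ in the range satisfies
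\[
e_\lambda^2\gtrsim\Omega_0^{-2}\,\Omega_0^{d+2|\beta|-2s}\,\Omega_0^{2-d_*}\log\Omega_0=\Omega_0^{-4\theta}\log\Omega_0 .
\]
This proves both estimates. If $\theta>0$, then $e_\lambda\to0$, which is (i). If $\theta\le0$, then $e_\lambda\to\infty$ along a sequence $\lambda\to0$, and (ii) follows from the Banach--Steinhaus theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
By the Banach--Steinhaus theorem, it suffices to find a sequence $\lambda\to0$ and payoffs $g$, depending on $\lambda$, for which $|h_\lambda(0,0)|/(\|g\|_{L^2}+\|g\|_{C_b^j})\to\infty$.

\emph{The case $D=\R^d$.} For integers $N\in[\Omega,2\Omega]$, set
\[
z_N=\Omega^2+2\gamma_1\log(\Omega^4\delta_N\delta_{N+1}),\qquad Z_N=\big\{z:|z-z_N|\le\tfrac{\gamma_1}4\log\Omega\big\}.
\]
Then $z_N=\Omega^2+O(\Omega\log\Omega)$ and $z_N-z_{N+1}=2\gamma_1\log\Omega+O(1)$, so the intervals $Z_N$ are disjoint. If $|\xi|^2\in Z_N$, then $\mu$ is within a factor $O(\Omega^{1/8})$ of $\alpha^2\delta_N\delta_{N+1}$. Hence $\mu\in\mathcal I_N$, and \eqref{eq:sign} applies.

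Group the indices into $\asymp\Omega$ blocks of $d+1$ consecutive integers, discarding any remainder. Within each block, take the scaled divided-difference weights
\[
A_N=\pm(\log\Omega)^d\prod_{N'\ne N}(z_N-z_{N'})^{-1}.
\]
They alternate in sign, so the sign of the block can be chosen such that $(-1)^NA_N\asymp1$. Let $f=\sum A_N\mathbf 1_{Z_N}$ and $\widehat g(\xi)=f(|\xi|^2)$. Then $\int|f|\asymp\int f^2\asymp\Omega\log\Omega$, and polar coordinates give
\[
h_\lambda(0,0)\gtrsim\Omega^{d-4}\log\Omega,\qquad\|g\|_{L^2}^2\asymp\Omega^{d-1}\log\Omega .
\]
Thus $h_\lambda(0,0)/\|g\|_{L^2}\to\infty$ for $d\ge7$.

Next, $g(x)=c\int f(z)\Psi(z)\,dz$ with $\Psi(z)=z^{d/2-1}Y(\sqrt z\,|x|)$. Here $Y$ is the radial profile of the Fourier transform of the unit sphere. It and each of its derivatives is $O((1+\tau)^{-(d-1)/2})$ at $\tau\ge0$. With $X=1+\Omega|x|$ and $z\asymp\Omega^2$, it follows that
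\[
|\Psi^{(i)}(z)|\lesssim\Omega^{d-2}X^{-(d-1)/2}(X/\Omega^2)^i,\qquad0\le i\le d .
\]
Each block of $f$ lies in an interval of length $O(\log\Omega)$ and annihilates polynomials of degree less than $d$. Taylor's formula on each block gives
\[
|g(x)|\lesssim\Omega^{d-1}(\log\Omega)\,X^{-(d-1)/2}\min\Big(1,\frac{X\log\Omega}{\Omega^2}\Big)^d\le(\log\Omega)^{(d+1)/2}.
\]
By Bernstein's inequality, $\|g\|_{C_b^j}\lesssim\Omega^j(\log\Omega)^{(d+1)/2}$. This is $o(\Omega^{d-4})$ for $j\le d-5$.

\emph{The case $D=\T^d$.} We use two classical facts \cite{IK}. For $d\ge5$, there are $\asymp n^{d/2-1}$ lattice points with $|\xi|^2=n$. For an odd prime $q$ and $1\le h<q$, the sum of $e^{2\pi ihk^2/q+ikx}$ over at most $q$ consecutive integers $k$ is $O(\sqrt q\log q)$, uniformly in $h$ and $x\in\R$.

Given a large integer $n$, let $N=\lceil\sqrt n\rceil$. Choose $\lambda$ such that $\mu=n^2\delta_N\delta_{N+1}$ on the sphere $|\xi|^2=n$. Then $\Omega=\sqrt n+O(\log n)$, the sphere lies in the shell $\mathcal S$, and \eqref{eq:sign} holds on it. Take a prime $q\asymp\Omega(\log\Omega)^3$. On the cube $\max_i|\xi_i|\le2\Omega$, set
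\[
\widehat g(\xi)=\mathbf 1\big\{|\xi|^2\equiv n\bmod q\big\}-\mathbf 1\big\{|\xi|^2\equiv n+\tfrac{q-1}2\bmod q\big\},
\]
and set $\widehat g=0$ elsewhere. On $\mathcal S$ we have $|\xi|^2-n=o(q)$, so $\widehat g$ is the indicator of the sphere there. The error off $\mathcal S$ is negligible, by the proof of Theorem~\ref{thm:main}. Hence $|h_\lambda(0,0)-u(0,0)|\gtrsim\Omega^{d-2}\,\Omega^{-3}$.

Expand the two indicators in characters modulo $q$. The trivial characters cancel, and every other term of $g$ is a product of $d$ sums of the above form. Thus $\|g\|_\infty\lesssim(\sqrt q\log q)^d$, and $\|g\|_{C_b^j}\lesssim\Omega^{j+d/2}(\log\Omega)^{3d}$ by Bernstein's inequality. This is $o(\Omega^{d-5})$ for $d\ge2j+11$. Since $|u(0,0)|\le\|g\|_\infty$, the claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:other}}

\begin{proof}[Proof of Theorem~\ref{thm:warp}]
Let $\calH_0$ now denote the complex RKHS of $k_0$. It embeds continuously into $C^1([0,T])$. We identify $h\in\calH$ with the $\calH_0$-valued function $F$ given by
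\[
h(t,x)=\int F(t,\zeta)\,e^{i\zeta\cdot x/\varrho(t)}\,d\zeta,\qquad\|h\|_\calH^2=\int\frac{\|F(\cdot,\zeta)\|_{\calH_0}^2}{\kappa(\zeta)}\,d\zeta .
\]
The quadratic part of the first two terms of \eqref{eq:pop} is
\begin{gather*}
B(F)=\int_0^T\varrho(t)^d\int|\calL F|^2\,d\zeta\,dt+w\varrho(T)^d\int|F(T,\zeta)|^2\,d\zeta,\\
\calL=\partial_t+\frac{\varrho'}\varrho\,(d+\zeta\cdot\nabla_\zeta)-a(\zeta/\varrho).
\end{gather*}
Since $\nu=0$, the symbol $a$ is a quadratic polynomial. Let $F\in C_c^\infty(\R^d;\calH_0)$, and let $G\in\calH$ satisfy $B(G)<\infty$. Integration by parts in $\zeta$, in the sense of distributions, gives $B(F,G)=(\calT F,G)_\calH$ with
\[
\calT F=\kappa(\zeta)\sum_{|\beta|\le2}M_\beta(\zeta)\,\partial_\zeta^\beta F .
\]
Here $M_\beta$ is a polynomial of degree at most $4-|\beta|$ whose coefficients are bounded operators on $\calH_0$. In particular, $\calT$ does not enlarge supports in $\zeta$.

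Fix a nonzero $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$. In this proof, $\Omega$ is a free large parameter. Let $\kappa_\Omega$ be the value of $\kappa$ at radius $\Omega$, and set $\lambda=\Omega^{17/4}\kappa_\Omega$. Choose
\[
g(x)=\frac1{w\varrho(T)^d}\int\chi(|\zeta|^2-\Omega^2)\,e^{i\zeta\cdot x/\varrho(T)}\,d\zeta .
\]
The shell $\big||\zeta|^2-\Omega^2\big|\le1$ has volume $\asymp\Omega^{d-2}$, so $\|g\|_{L^2}\asymp\Omega^{(d-2)/2}$. The normal equation for the minimizer $F_\lambda$ reads
\[
B(F_\lambda,G)+\lambda(F_\lambda,G)_\calH=(F^0,G)_\calH,\qquad F^0\coloneqq\kappa(\zeta)\,\chi(|\zeta|^2-\Omega^2)\,k_0(\cdot,T).
\]
On the shell, $\kappa\asymp\kappa_\Omega$, and each $\zeta$-derivative of $\kappa$ or of $\chi(|\zeta|^2-\Omega^2)$ costs a factor $O(\Omega)$. By induction on $j$,
\begin{equation}\label{eq:neumann}
\big\|\partial_\zeta^\beta(\calT/\lambda)^jF^0(\cdot,\zeta)\big\|_{\calH_0}\le C_{j,\beta}\,\kappa_\Omega\,\Omega^{|\beta|-j/4}.
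\end{equation}
Define $\widetilde F=\lambda^{-1}\sum_{j<4d}(-\calT/\lambda)^jF^0$ and $G=F_\lambda-\widetilde F$. Then $B(G)+\lambda\|G\|_\calH^2=((\calT/\lambda)^{4d}F^0,G)_\calH$. By \eqref{eq:neumann},
\[
B(G)+\lambda\|G\|_\calH^2\le\lambda^{-1}\big\|(\calT/\lambda)^{4d}F^0\big\|_\calH^2\lesssim\lambda^{-1}\kappa_\Omega\,\Omega^{-2d}\,\Omega^{d-2}\le\Omega^{-d}.
\]
Duhamel's formula in the original variables gives $\|G(t,\cdot)\|_{L^2}^2\lesssim B(G)$. Also, $\int_{|\zeta|>2\Omega}\kappa\,d\zeta\le\lambda$ for large $\Omega$. Splitting at $|\zeta|=2\Omega$ and using Cauchy--Schwarz, we obtain
\[
\int|G(t,\zeta)|\,d\zeta\lesssim\Omega^{d/2}B(G)^{1/2}+\lambda^{1/2}\|G\|_\calH\lesssim1 .
\]
In $\int\widetilde F(t,\zeta)\,d\zeta$, the term $j=0$ has modulus $\asymp\Omega^{d-2-17/4}$, because $k_0(t,T)\ne0$. By \eqref{eq:neumann}, the other terms are smaller by a factor $O(\Omega^{-1/4})$. Hence, for $d\ge11$,
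\[
|h_\lambda(t,0)|/\|g\|_{L^2}\gtrsim\Omega^{(d-2)/2-17/4}\ge\Omega^{1/4}.
\]
The Banach--Steinhaus theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cure}]
Use the variable $z=\omega(T-t)\in[0,Z]$, where $Z=\omega T$, and set $\widetilde a=a(\xi)/\omega$. The kernel $(1+|z-z'|)e^{-|z-z'|}$ is the covariance of the stationary process $X$ for which $\frac12(X''+2X'+X)$ is white noise. The variables $X(0)$ and $X'(0)$ are independent and standard normal, and they are independent of the noise on $[0,Z]$. Hence the RKHS is $H^2(0,Z)$, with
\[
\|\varphi\|_\xi^2=|\varphi(0)|^2+|\varphi'(0)|^2+\frac14\int_0^Z|\varphi''+2\varphi'+\varphi|^2 .
\]
In this variable, $J_\xi(\varphi)=\omega\int_0^Z|\varphi'+\widetilde a\varphi|^2+w|\varphi(0)-1|^2+\mu\|\varphi\|_\xi^2$.

By \eqref{eq:energy}, $m_\lambda$ is uniformly bounded. It thus suffices to prove \eqref{eq:smoothing} for $|\xi|\ge1$ and $z\ge1$. By \eqref{eq:symbol}, $\widetilde a$ then lies in a fixed compact subset of the open right half-plane. Let $\varphi$ be the minimizer, and define
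\begin{align*}
V(z)&=\int_z^Z\omega|\varphi'+\widetilde a\varphi|^2+\frac\mu4|\varphi''+2\varphi'+\varphi|^2,\\
U(z)&=\int_z^Z\omega\big(|\varphi|^2+|\varphi'|^2\big)+\mu\big(|\varphi|^2+|\varphi'|^2+|\varphi''|^2\big).
\end{align*}
The forward fundamental solutions of $\partial+\widetilde a$ and $(\partial+1)^2$ decay exponentially. Variation of constants and Young's inequality, applied to each operator separately, give
\begin{equation}\label{eq:UV}
U(z)\lesssim V(z)+\omega|\varphi(z)|^2+\mu\big(|\varphi(z)|^2+|\varphi'(z)|^2\big),
\end{equation}
uniformly in $z$, $\xi$, and $\mu$. Since $J_\xi(\varphi)\le w$ and $\omega\ge c_0$, it follows that $U(0)\lesssim\omega$.

We now apply the hole-filling technique of Widman \cite{Wid}. Let $0\le z\le Z-1$. Take a translate $\chi$ of a fixed smooth cutoff, with $\chi=1$ on $(-\infty,z]$ and $\chi=0$ on $[z+1,\infty)$. The inequality $J_\xi(\varphi)\le J_\xi(\chi\varphi)$ gives $V(z)\lesssim U(z)-U(z+1)$. The other terms in \eqref{eq:UV} satisfy the same bound, by the Sobolev inequality on $[z,z+1]$. Hence $U(z)\le C(U(z)-U(z+1))$, that is,
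\[
U(z+1)\le(1-C^{-1})\,U(z).
\]
Iterating, and using the Sobolev inequality on $[z-1,z]$, we obtain $\omega|\varphi(z)|^2\lesssim U(z-1)\lesssim\omega e^{-cz}$ for $1\le z\le Z$. Since $z\gtrsim(T-t)|\xi|^2$, this proves \eqref{eq:smoothing}.

For the rate, note that $\|e^{-\widetilde az}\|_\xi\lesssim1$ for all $\xi$. Indeed, $\widetilde a$ is bounded, $\re\widetilde a\gtrsim1$ for $|\xi|\ge1$, and $Z$ is bounded for $|\xi|\le1$. Hence $\min J_\xi\lesssim\mu$. Combining \eqref{eq:energy} with \eqref{eq:smoothing} and \eqref{eq:symbol}, we get, for $0<p<1/2$,
\[
\big|m_\lambda(t,\xi)-e^{-(T-t)a(\xi)}\big|\lesssim\min\big(\mu^{1/2},e^{-c(T-t)|\xi|^2}\big)\le\lambda^p\,\kappa(\xi)^{-p}\,e^{-(1-2p)c(T-t)|\xi|^2}.
\]
Choose $p$ such that $p/(2\gamma_1)<(1-2p)c(T-t)$. The right-hand side is then $\lambda^p$ times a decaying Gaussian in $\xi$. Multiply by $|\xi^\beta\widehat g(\xi)|$, integrate, and apply Cauchy--Schwarz.
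\end{proof}

\end{document}
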